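# Cube-Root Transfer: Hidden-Layer Gradients via Output-Head Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Correction Reconstruction Distillation (CoRD) chooses tokens and signed weights that reproduce the gradient of the output head, then uses them to train other layers. We ask how much hidden-layer error a given head error can conceal. Take a ReLU network of width $d$ and fixed depth, with arbitrary norm-bounded weights perturbed by Gaussian noise of size $s$. With high probability, every signed reweighting with normalized head error $\varepsilon$ has normalized gradient error

$$\widetilde O\big((\varepsilon/s)^{1/3}+(s^2d)^{-1/8}\big).$$

This covers the last hidden layer under any head with bounded columns, and all layers under an independent Gaussian head. CoRD itself attains both terms. Thus $d^{-1/2}$ is, up to logarithms, the noise level at which exact head reconstruction begins to control trainable gradients. A head aligned with the network can destroy the guarantee one layer lower. For smooth architectures we prove a companion bound, which is nearly linear in $\varepsilon$ for a SiLU layer.

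## 1 Introduction

Output-head gradients can be computed from a forward pass, which makes them attractive for selecting supervision. CoRD (Anonymous, 2027) selects tokens by pivoted Cholesky on these gradients and fits signed weights to their mean. The head is frozen, however. The gradient being reconstructed is never applied, and the gradient being applied is never inspected.

The CoRD paper bridges this gap with experiments and one conditional estimate. Its Equation (25) assumes that a single linear map sends each token's head gradient close to its adapter gradient. Such a map need not exist (Section 3). Signed least squares also exploits accidental cancellations among head gradients, and these need not occur in other layers.

We study the *worst hidden-layer error compatible with a given head error*, over all teachers and all signed weights. The answer rests on one observation. A small random change of the weights moves a wide network's hidden states much more than it moves their Gram matrix. A signed combination of hidden states that is small at one parameter value therefore stays small at random nearby values, which forces its derivative to be small.

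We make three contributions:

- **We prove a transfer law around arbitrary weights.** It holds at finite width, assumes no input distribution or separation, and depends only logarithmically on the number of tokens (Theorem 1).
- **We show that the law is sharp for CoRD.** Greedy selection with least-squares weights and a 25% budget attains its dependence on error, noise and width (Theorem 2).
- **We identify the roles of the head and the activation.** Deeper layers require an assumption on the head (Proposition 3), and smoothness improves the rate (Theorem 4).

## 2 Related Work

**Last-layer proxies.** CRAIG, GRAD-MATCH and BADGE select data using last-layer gradients (Mirzasoleiman et al., 2020; Killamsetty et al., 2021; Ash et al., 2020). Following Katharopoulos & Fleuret (2018), CRAIG bounds pairwise gradient differences by last-layer differences plus an additive constant. That constant, like the mismatch term in CoRD's Equation (25), is not shown to vanish. LESSER observes that batches chosen by head gradients and by full gradients produce aligned updates, and leaves a theory to future work (Zhang et al., 2026). We know of no earlier vanishing bound that holds uniformly over signed reweightings around arbitrary weights.

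**Feature kernels and tangent kernels.** Qadeer et al. (2023) compare these kernels on structured low-dimensional samples. Calvo-Ordoñez et al. (2026) approximate earlier-layer tangent features linearly by last-layer features. Bietti & Bach (2021) compute both spectra for infinitely wide random networks in fixed input dimension, and interpolating their rates suggests the exponent $1/3$ in that setting. Our inputs may have dimension as large as the width, and our weights may be trained.

**Gaussian smoothing.** The perturbation model is that of smoothed analysis (Spielman & Teng, 2004). Lemma 5 combines the variance lower bound of Cacoullos (1982) with concentration of the Gram matrix. Optimizing the smoothing scale follows the classical Landau–Kolmogorov argument. Counting changed ReLU gates is standard near random initialization (Allen-Zhu et al., 2019). The reduction from a Gaussian head to a scalar kernel follows Mohamadi et al. (2023).

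## 3 Preliminary Study

**Three tokens suggest a cube root.** Evaluate a neuron $(b+\gamma x)_+$, with independent standard Gaussian $b,\gamma$, at $x=-\phi,0,\phi$. The second difference of its outputs is $(\phi|\gamma|-|b|)_+$, whose mean square has order $\phi^3$. The second difference of its gates has mean square of order $\phi$. Replacing the middle token by its neighbors thus costs about $\phi^{3/2}$ at the head and $\phi^{1/2}$ in the hidden layer.

**A common linear map cannot explain transfer.** Hidden-layer gradients can occupy more dimensions than head gradients. Proposition 9 gives a perturbed one-layer student for which every linear map misses some token gradient by at least $1/6$. CoRD's Equation (25) then gives no bound below $1/6$, although the floor in Theorem 1 tends to zero for that student. We therefore work directly with weighted sums.

## 4 Method

### 4.1 Correction geometry

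Position $t\in\{1,\dots,T\}$ has hidden state $h_t(\theta)\in\mathbb R^d$, Jacobian $J_t=\partial h_t/\partial\theta$, and logits $Wh_t\in\mathbb R^V$, with $V\ge2$. The teacher determines the logit gradient $r_t$. The head correction is $c_t=r_t\otimes h_t$, and the trainable gradient is $g_t=J_t^\top W^\top r_t$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

Let $\mu,g$ be the averages of $c_t,g_t$. For weights $w\in\mathbb R^T$, equal to zero at unselected positions, put $\widehat\mu=\sum_tw_tc_t$ and $\widehat g=\sum_tw_tg_t$. Define

$$a_t=(w_t-1/T)\,r_t,\qquad A=\sum_t\|a_t\|_1\le(1+\|w\|_1)\max_t\|r_t\|_1 .$$

All errors vanish if $A=0$. Otherwise the normalized head and Jacobian errors are

$$\varepsilon=\frac{\|\widehat\mu-\mu\|}{A}=\frac1A\Big\|\sum_ta_t\otimes h_t\Big\|,\qquad e_J=\frac1A\Big\|\sum_ta_t\otimes J_t\Big\|.$$

### 4.2 The perturbed student

Fix inputs $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, which may be any frozen encodings of the prefixes. A ReLU student of depth $L$ computes

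$$h_t^0=x_t,\qquad z_t^l=U_l\,(h_t^{l-1},1),\qquad h_t^l=d^{-1/2}(z_t^l)_+,\qquad h_t=h_t^L .$$

Here $U_l\in\mathbb R^{d\times(d+1)}$ includes a bias column, and $\theta=(U_1,\dots,U_L)$.

The reference weights $\bar\theta$ are arbitrary subject to $\|\bar U_l\|_{\rm op}\le M\sqrt d$, and may have been trained on these inputs. Corrections and gradients are both evaluated at

$$\theta=\bar\theta+s\xi,\qquad \xi\sim N(0,I),\qquad 0<s\le1 .$$

With high probability this moves each hidden state by $O(s)$. The inputs are fixed before $\xi$ is drawn, as when a response is generated at $\bar\theta$ and scored at $\theta$. The teacher and the weights $w$ may depend on $\xi$.

### 4.3 Transferability of the correction space

**Theorem 1 (Cube-root transfer).** *For every $L,M$ there is a constant $C$ with the following property. Let $0<\delta\le1/2$, $\ell=\log(dTV/\delta)$ and $d\ge C\ell$. Put*

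$$\Psi(\varepsilon)=\Big(\frac{\varepsilon}{s}\Big)^{1/3}+\Big(\frac{\ell}{s^2d}\Big)^{1/8}.$$

*With probability at least $1-\delta$, the following hold simultaneously for all teachers and all $w\in\mathbb R^T$.*

*(a) The Jacobian error satisfies $e_J\le C\,\Psi(\varepsilon)$.*

*(b) For every head $W$, the $U_L$-block of $\widehat g-g$ has norm at most $C\max_i\|W_{:,i}\|\,A\,\Psi(\varepsilon)$.*

*(c) If $W$ has independent standard Gaussian entries, drawn independently of $\theta$ and the inputs, then $\|\widehat g-g\|\le CA\,\Psi(\varepsilon)$.*

*Proof sketch.* Resample a part of the noise of size $s\phi$. Each Gram entry changes by $O(s\phi\sqrt{\ell/d})$, so every reconstruction remains accurate after resampling. Bessel's inequality turns this into a bound for the Jacobians averaged over the resampling. About a $\phi$ fraction of the gates change, so these averages lie within $O(\sqrt\phi)$ of the true Jacobians. Hence

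$$e_J\lesssim\frac{\varepsilon}{s\phi}+\Big(\frac{\sqrt{\ell/d}}{s\phi}\Big)^{1/2}+\sqrt\phi ,$$

and we optimize $\phi$. Appendix A.4 contains the proof. □

The theorem does not depend on the selector, and it applies to a batch by concatenating its positions. CoRD's spectral theorem gives $\|\widehat\mu-\mu\|^2\le\mathcal Q_m(K)$ after $m$ pivots, where $\mathcal Q_m(K)$ is its explicit function of the kernel's eigenvalues. In case (c), this becomes a guarantee for the trainable gradient:

$$\|\widehat g-g\|\le C\Big[A^{2/3}s^{-1/3}\mathcal Q_m(K)^{1/6}+A\big(\ell/(s^2d)\big)^{1/8}\Big].$$

LoRA gradients are linear images of weight gradients. They inherit these bounds with an extra factor given by the adapter norms.

## 5 Sharpness and Scope

We ask whether the rate can be improved (**RQ1**), whether the head assumption can be dropped (**RQ2**), and what changes for smooth networks (**RQ3**).

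### 5.1 RQ1: Attainment by CoRD

In exact arithmetic, CoRD repeatedly selects the correction farthest from the span of those already selected. It stops at $\lfloor T/4\rfloor$ selections or at rank exhaustion, and then fits $\mu$ by least squares.

**Theorem 2 (Matching lower bound).** *Let $L=1$, $M=8$ and $V=2$. Let the head be Gaussian, or have rows $\beta,-\beta$ for a fixed $\beta\in\{\pm1\}^d$. There is an absolute constant $c>0$ such that, for all large $d$ divisible by four, all $0<s\le1/(16\sqrt{\log d})$ and all $\varepsilon_0\ge0$, there are reference weights and $T\le4d$ inputs with the following property. With probability at least $0.8$, some teacher makes CoRD return $\|w\|_1\le3$, $3/4\le A\le4$ and $\varepsilon\le\varepsilon_0$, while*

$$\|\widehat g-g\|\ge c\,\min\big\{1,\ (\varepsilon_0/s)^{1/3}+(s^2d)^{-1/8}\big\}.$$

The width term comes from tokens that each activate a single neuron. Least squares uses them to cancel the head error of the three-token example exactly, which leaves its gradient error almost intact (Appendix A.5).

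**Takeaway (RQ1).** Theorem 1 is sharp up to $(\log d)^{1/8}$ in this range. For $s\le d^{-1/2}$, exact reconstruction with bounded weights can leave a constant gradient error.

### 5.2 RQ2: Heads aligned with the network

**Proposition 3 (Failure one layer lower).** *Let $L=M=V=2$ and $s=1/(16\sqrt{\log d})$, and let $W$ have rows $\mathbf 1,-\mathbf 1$. There are reference weights and four inputs such that, with probability tending to one, some teacher makes CoRD return $A=\Theta(1)$ and $\varepsilon=O(d^{-1/2})$, but $\|\widehat g-g\|\ge1/2-o(1)$.*

For a general head with rows $\omega_u$, alignment can be measured by

$$\kappa=\max_{t,t',u,v}\big|\omega_u^\top J_tJ_{t'}^\top\omega_v-\mathbf 1_{u=v}\langle J_t,J_{t'}\rangle\big|.$$

Lemma 8 gives $\|\widehat g-g\|\le A(e_J+\sqrt\kappa)$ for every head and architecture.

**Takeaway (RQ2).** Under an arbitrary head, the guarantee stops at the last hidden layer. Small $\kappa$ suffices to extend it to all layers.

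### 5.3 RQ3: Smooth architectures

Now let $h_t(\theta)$ be any smooth maps whose derivatives grow at most polynomially, and keep $\theta=\bar\theta+s\xi$. View $\nabla J_t$ as a linear map from parameter directions to matrices with the Frobenius norm.

**Theorem 4 (Smooth transfer).** *Let $0<\delta\le1/2$ and $k=\lceil\log(2T^2/\delta)\rceil$. Suppose that $\|h_t\|$ and $\|J_t\|$ have $L^{2k}$ norms at most $H$, and that $\|\nabla h_t\|_{\rm op}$ and $\|\nabla J_t\|_{\rm op}$ have $L^{2k}$ norms at most $\Lambda$. Put $B_p^2=\max_t\mathbb E\|\nabla^pJ_t\|^2$. With probability at least $1-\delta$, for all teachers, all $w$ and all integers $p\ge1$,*

$$e_J\le\frac{\sqrt p\,\varepsilon}{s}+C\Big(\frac{pH\Lambda\sqrt k}{s}\Big)^{1/2}+\frac{s^pB_p}{\sqrt{p!}},$$

*where $C$ is absolute. For the one-layer student of Section 4.2 with SiLU in place of ReLU, $k\le d$ and $s\le c/\sqrt{\log d}$, this gives $e_J=\widetilde O\big(\varepsilon/s+(s^2d)^{-1/4}\big)$.*

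Transformers built from softmax, SiLU and stabilized RMS normalization meet the smoothness hypothesis. We do not estimate their constants $H,\Lambda,B_p$, and we do not claim that Theorem 4 is sharp.

**Takeaway (RQ3).** The cube root comes from the ReLU kink. A SiLU layer transfers almost linearly.

## 6 Conclusion

After a small weight perturbation, reconstructing the head gradient also reconstructs hidden-layer gradients, at a rate that CoRD shows to be sharp.

The results have three limits. Errors are normalized by $A$, so strong cancellation can make them large relative to $\|g\|$. The bounds are worst-case scaling laws, with constants that grow with depth, and do not give useful numerical certificates at current widths. Finally, Theorem 1(c) describes a fresh head. For responses generated through the same head, parts (a) and (b) still apply, but deeper layers need a bound on $\kappa$. Whether trained language-model heads have small $\kappa$ remains open.

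## AI Use Statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been formally verified.

## References

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Anonymous. CoRD: On-policy distillation via correction reconstruction. Under review at *ICLR*, 2027.

J. Ash, C. Zhang, A. Krishnamurthy, J. Langford, and A. Agarwal. Deep batch active learning by diverse, uncertain gradient lower bounds. *ICLR*, 2020.

A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. *Annals of Probability*, 10, 1982.

S. Calvo-Ordoñez et al. Richer Bayesian last layers with subsampled NTK features. arXiv:2602.01279, 2026.

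A. Katharopoulos and F. Fleuret. Not all samples are created equal: Deep learning with importance sampling. *ICML*, 2018.

K. Killamsetty, D. Sivasubramanian, G. Ramakrishnan, A. De, and R. Iyer. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. *ICML*, 2021.

B. Mirzasoleiman, J. Bilmes, and J. Leskovec. Coresets for data-efficient training of machine learning models. *ICML*, 2020.

M. A. Mohamadi, W. Bae, and D. J. Sutherland. A fast, well-founded approximation to the empirical neural tangent kernel. *ICML*, 2023.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206, 1986.

S. Qadeer et al. Efficient kernel surrogates for neural network-based regression. arXiv:2310.18612, 2023.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 51, 2004.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

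L. D. Zhang, E. Wong, S. Goel, and A. Xue. LESSER: Post-training data selection with output-layer gradients. arXiv:2610.03702, 2026.

## A Proofs

### A.1 Setup and conventions

Constants $C,c$ may change between lines and depend only on $L,M$. Almost surely no preactivation is zero, so all Jacobians exist.

We use four standard facts about a standard Gaussian vector $Z$ (Boucheron et al., 2013; Vershynin, 2018; Pisier, 1986).

- **(G1)** If $F$ is $K$-Lipschitz, then $|F(Z)-\mathbb EF|\le K\sqrt{2k}$ except with probability $2e^{-k}$.
- **(G2)** A standard Gaussian $d\times(d+1)$ matrix has operator norm below $4\sqrt d$ except with probability $e^{-d/2}$.
- **(G3)** For a square matrix $Q$, $|Z^\top QZ-\operatorname{tr}Q|\le C(\|Q\|\sqrt k+\|Q\|_{\rm op}k)$ except with probability $2e^{-k}$.
- **(G4)** For smooth $F$ and $k\ge2$, $\|F-\mathbb EF\|_{L^k}\le C\sqrt k\,\big\|\,\|\nabla F\|\,\big\|_{L^k}$.

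If two families $(X_t),(Y_t)$ in Hilbert spaces have Gram matrices within $\gamma$ entrywise, expanding the squares gives

$$\Big|\,\big\|\textstyle\sum_ta_t\otimes X_t\big\|^2-\big\|\sum_ta_t\otimes Y_t\big\|^2\Big|\le\gamma A^2\qquad\text{for all }(a_t).\tag{1}$$

This is what makes our bounds uniform over teachers and weights.

### A.2 Stable Gram matrices control averaged Jacobians

**Lemma 5.** *Let $f_1,\dots,f_T$ be $\Lambda$-Lipschitz maps into $\mathbb R^d$ with $\|f_t\|\le H$. Fix $\theta_0$ and $\tau>0$. Let $\theta=\theta_0+\tau\eta$ with $\eta$ standard Gaussian, and put $\bar J_t=\mathbb E\nabla f_t(\theta)$. Except with probability $2T^2e^{-k}$, all $(a_t)$ satisfy*

$$\tau^2\Big\|\sum_ta_t\otimes\bar J_t\Big\|^2\le\Big\|\sum_ta_t\otimes f_t(\theta)\Big\|^2+2H\Lambda\tau\sqrt{2k}\,A^2 .$$

*Proof.* For deterministic $(a_t)$, put $\Phi=\sum_ta_t\otimes f_t(\theta)$. Gaussian integration by parts gives $\mathbb E[\eta_j\Phi]=\tau\,\mathbb E[\partial_{\theta_j}\Phi]$. The coordinates $\eta_j$ are orthonormal in $L^2$, so Bessel's inequality yields

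$$\tau^2\Big\|\sum_ta_t\otimes\bar J_t\Big\|^2=\sum_j\|\mathbb E[\eta_j\Phi]\|^2\le\sum_{t,t'}\langle a_t,a_{t'}\rangle\,\mathbb E\langle f_t,f_{t'}\rangle .$$

This deterministic inequality holds for every $(a_t)$. Each entry $\langle f_t,f_{t'}\rangle$ is $2H\Lambda\tau$-Lipschitz in $\eta$. Apply (G1) to all entries and then use (1). □

### A.3 Stability of ReLU Jacobians

Let $\mathcal G$ be the closed convex set on which $\|U_l\|_{\rm op}\le(M+4)\sqrt d$ for every $l$. By (G2), $\theta$ lies in its interior except with probability $Le^{-d/2}$.

**Lemma 6.** *Fix an input and $\theta,\theta'\in\mathcal G$. Let $\Delta=\max_l\|U_l-U_l'\|_{\rm op}$, and let $N_l$ count the gates of layer $l$ that differ between the two networks. Then*

$$\|h^l\|\le C,\qquad \sqrt d\,\|h^l-h'^l\|\le\|z^l-z'^l\|\le C\Delta .$$

*If no preactivation is zero, then also*

$$\|J\|_{\rm op}\le\frac{C}{\sqrt d},\qquad\|J\|\le C,\qquad \|J-J'\|\le\frac C{\sqrt d}\Big(\Delta+\sum_l\sqrt{N_l}\Big).$$

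*Proof.* The first line follows by induction from $\|h^l\|\le(M+4)(1+\|h^{l-1}\|)$ and

$$\|z^l-z'^l\|\le\Delta(1+\|h^{l-1}\|)+(M+4)\sqrt d\,\|h^{l-1}-h'^{l-1}\|.$$

Let $D_l$ be the diagonal gate matrix, and let $\widetilde U_l$ be $U_l/\sqrt d$ without its bias column. The $U_l$-block of $J$ is

$$d^{-1/2}\big(D_L\widetilde U_L\cdots D_{l+1}\widetilde U_{l+1}D_l\big)\otimes(h^{l-1},1)^\top .$$

Every factor has bounded operator norm, and a matrix $X$ with $d$ rows satisfies $\|X\|\le\sqrt d\|X\|_{\rm op}$. This gives both bounds on $J$.

For $J-J'$, replace one factor at a time. Replacing $\widetilde U_j$ or $h^{l-1}$ costs at most $C\Delta/\sqrt d$. Replacing $D_j$ costs at most $C\|D_j-D_j'\|/\sqrt d=C\sqrt{N_j/d}$. □

For $0<\phi\le1/2$, put $\tau=s\phi$ and split the noise as

$$\theta_0=\bar\theta+\sqrt{s^2-\tau^2}\,\zeta,\qquad\theta=\theta_0+\tau\eta,\qquad\theta'=\theta_0+\tau\eta',\tag{2}$$

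with independent standard Gaussians $\zeta,\eta,\eta'$. Both $\theta$ and $\theta'$ have the law specified in Section 4.2.

**Lemma 7.** *Let $k\le d/2$. Except with probability $(T+3)Le^{-k}$, both $\theta$ and $\theta'$ lie in the interior of $\mathcal G$, and*

$$\max_t\|J_t(\theta)-J_t(\theta')\|\le C\sqrt{\phi+k/d}.$$

*Proof.* By (G2), except with probability $3Le^{-d/2}$, both points are interior and $\Delta\le6\tau\sqrt d$.

Fix $t$ and $l$, and condition on everything except the $d$ bias coordinates of $\zeta$ in layer $l$. These coordinates shift $z^l$ and $z'^l$ equally, so $z^l-z'^l$ is now fixed. The entries $z_i^l$ are independent Gaussians of variance at least $3s^2/4$, and their densities are at most $1/s$.

Gate $i$ differs only if $z_i^l$ lies in a fixed interval of length $|z_i^l-z_i'^l|$. Thus $N_l$ is a sum of independent Bernoulli variables whose total mean is at most $\nu=\sqrt d\,\|z^l-z'^l\|/s$. Since $\mathbb Ee^{N_l}\le e^{(e-1)\nu}$, we have $N_l\le2\nu+k$ except with probability $e^{-k}$.

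Take a union bound over $t,l$ and intersect with the first event. There Lemma 6 gives $\nu\le Cd\phi$. Its last inequality then gives the claim, because $\tau\le\sqrt\phi$. □

### A.4 Proof of the transfer theorem

**Lemma 8.** *For every architecture and head, $\|\widehat g-g\|^2\le A^2(e_J^2+\kappa)$. For the student of Section 4.2, with any activation, the $U_L$-block of $\widehat g-g$ has norm at most $\max_i\|W_{:,i}\|\,Ae_J$.*

*Proof.* We have

$$\|\widehat g-g\|^2=\sum_{t,t',u,v}a_{t,u}a_{t',v}\,\omega_u^\top J_tJ_{t'}^\top\omega_v .$$

Replacing the last factor by $\mathbf 1_{u=v}\langle J_t,J_{t'}\rangle$ turns the sum into $A^2e_J^2$ and changes it by at most $\kappa A^2$.

Row $i$ of $U_L$ affects only coordinate $i$ of $h_t$. Let $j_{t,i}$ be the gradient of that coordinate with respect to that row, and put $X_i=\sum_ta_tj_{t,i}^\top$. Row $i$ of the gradient error is $W_{:,i}^\top X_i$, and $\sum_i\|X_i\|^2\le A^2e_J^2$. □

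*Proof of Theorem 1.* Let $k=K\ell$ for a large constant $K=K(L)$. The hypothesis on $d$ ensures $k\le d/2$.

Let $\Pi$ be the Euclidean projection onto $\mathcal G$, and put $f_t=h_t\circ\Pi$. By Lemma 6, $f_t$ is bounded by $C$ and is $C/\sqrt d$-Lipschitz. In particular $\|\nabla f_t\|\le C$ almost everywhere. In the interior of $\mathcal G$, we have $f_t=h_t$ and $\nabla f_t=J_t$.

Set $\phi_0=(\ell/(s^2d))^{1/4}$. Fix a power of two $\phi\in[\phi_0,1/2]$, use the splitting (2), and put $\bar J_t=\mathbb E_{\eta'}\nabla f_t(\theta')$.

By Markov's inequality, outside a set of $(\zeta,\eta)$ of probability $d(T+3)Le^{-k}$, the conclusion of Lemma 7 fails with conditional probability at most $1/d$. Then $\theta$ is interior, and averaging over $\eta'$ gives

$$\max_t\|J_t(\theta)-\bar J_t\|\le C\sqrt{\phi+k/d}+C/d\le C\sqrt\phi .$$

The last step uses $\ell/d\le\phi_0^4\le\phi$.

Next apply Lemma 5 conditionally on $\zeta$. Except with probability $2T^2e^{-k}$,

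$$\frac1A\Big\|\sum_ta_t\otimes\bar J_t\Big\|\le\frac{\varepsilon}{s\phi}+C\frac{\phi_0}{\sqrt\phi}.$$

Since $\phi_0\le\phi$, the triangle inequality gives

$$e_J\le\frac{\varepsilon}{s\phi}+C\sqrt\phi\qquad\text{for all }(a_t).\tag{3}$$

Statement (3) concerns $\theta$ alone, so we may take a union bound over the at most $d$ admissible values of $\phi$. For large $K$, with probability at least $1-\delta/2$, it holds for all of them and $\theta\in\mathcal G$.

Given $(a_t)$, let $\phi_*=\max\{\phi_0,(\varepsilon/s)^{2/3}\}$. If $\phi_*\le1/2$, apply (3) to the smallest power of two that is at least $\phi_*$. This gives $e_J\le C\sqrt{\phi_*}$. If $\phi_*>1/2$, the same bound follows from $e_J\le\max_t\|J_t\|\le C$. This proves (a), and Lemma 8 gives (b).

For (c), condition on $\theta\in\mathcal G$. The matrix $Q=J_tJ_{t'}^\top$ satisfies $\|Q\|_{\rm op}\le C/d$ and $\|Q\|\le C/\sqrt d$. Apply (G3) to $\omega_u$ when $u=v$, and to the concatenation $(\omega_u,\omega_v)$ otherwise. Except with probability $2T^2V^2e^{-k}\le\delta/2$, we obtain $\kappa\le C\sqrt{\ell/d}$. Thus $\sqrt\kappa\le C\,\Psi(\varepsilon)$, and Lemma 8 completes the proof. □

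### A.5 Sharpness and limits of head information

All examples use $r_t=r=(1/2,-1/2)$. This is a valid reverse-KL gradient. Indeed, for a student distribution $q_t$, take the teacher $\pi_t\propto q_t\odot\exp(-r/q_t)$. Since $r$ sums to zero,

$$q_t\odot\big[\log(q_t/\pi_t)-D_{\rm KL}(q_t\|\pi_t)\mathbf 1\big]=r .$$

With this choice, CoRD selects and fits as if the corrections were the hidden states themselves. Also $A=\sum_t|w_t-1/T|$ lies between $3/4$ and $1+\|w\|_1$.

For an input of norm at most one, the noise in a first-layer preactivation has variance at most $2s^2$. When $s\le1/(16\sqrt{\log d})$, it exceeds $1/4$ in magnitude with probability at most $2d^{-4}$. For $O(d)$ inputs, all these noises are therefore at most $1/4$ with probability $1-o(1)$. We work on this event.

*Proof of Theorem 2.* Put

$$\phi=\min\big\{1,\max\{(\varepsilon_0/s)^{2/3},(s^2d)^{-1/4}\}\big\}\ge d^{-1/4}.$$

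It suffices to obtain gradient error $c\sqrt\phi$. Every $o(1)$ below is uniform in $s$ and $\varepsilon_0$.

**Construction.** Split the neurons into $I=\{1,\dots,d/2\}$ and its complement $I^c$. Let $*$ and $\circ$ be two input coordinates outside $I$. Choose balanced signs $\sigma_i$ on $I^c$, and set

$$\bar z_i(x)=4\sqrt d\,x_i-2x_*\quad(i\in I),\qquad \bar z_i(x)=1+\tfrac12\sigma_ix_\circ-4x_*\quad(i\in I^c).$$

Then $\|\bar U_1\|_{\rm op}\le8\sqrt d$. We use two kinds of input.

- For $i\in I$, the *coordinate input* $(e_i+e_*)/2$ activates only neuron $i$. Its hidden state is $\alpha_ie_i$ with $\alpha_i\in[3/2,2]$.
- For $n\in\{-1,0,1\}$, the *line input* $n\phi e_\circ$ activates all of $I^c$. Its hidden state $h_{[n]}$ has norm at most $5/4$.

**Hidden states of the line inputs.** On $I^c$ we have $h_{[n]}=u_0+n\phi u_1$. Without noise, $u_0$ and $u_1$ are orthogonal, with norms $2^{-1/2}$ and $8^{-1/2}$. With probability $1-o(1)$, the noise changes the matrix $[u_0,u_1]$ by at most $2s$, so its least singular value is at least $1/4$. Any two distinct line states, restricted to $I^c$, then form a matrix with least singular value at least $\phi/8$.

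On $I$ we have $h_{[n],i}=s(b_i+n\phi\gamma_i)_+/\sqrt d$, with independent standard Gaussians $b_i,\gamma_i$. Hence

$$y:=h_{[1]}+h_{[-1]}-2h_{[0]}\tag{4}$$

is supported on $I$, where $y_i=s(\phi|\gamma_i|-|b_i|)_+/\sqrt d$. Bounding the density of $b_i$ by $(2\pi)^{-1/2}$ gives

$$\mathbb E\|y\|_1\le s\sqrt d\,\phi^2,\qquad\mathbb E\|y\|^2\le s^2\phi^3.\tag{5}$$

**Gradients of the line inputs.** Write $\beta=W^\top r$. Its entries are fixed signs or independent $N(0,1/2)$ variables. The bias gradient of neuron $i$ equals its gate times $\beta_i/\sqrt d$.

For $i\in I$, each of the gate patterns $(0,0,1)$, $(0,1,1)$ and $(1,0,0)$ over $n=-1,0,1$ has probability $\arctan(\phi)/(2\pi)\ge\phi/8$. Since $\phi d\to\infty$, with probability $1-o(1)$ each pattern occurs at $c\phi d$ or more neurons with $|\beta_i|\ge1/2$. With probability $1-o(1)$ we also have $\max_i|\beta_i|\le2\sqrt{\log d}$.

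Given coefficients $v_n$, the three patterns produce the sums $v_1$, $v_0+v_1$ and $v_{-1}$. The bias gradients therefore satisfy

$$\Big\|\sum_nv_n\,g^{\rm bias}_{[n]}\Big\|\ge c\sqrt\phi\,\max_n|v_n|\qquad\text{for all }v.\tag{6}$$

**Case 1: $(\varepsilon_0/s)^{2/3}\ge(s^2d)^{-1/4}$.** Use three copies of each line input. The budget is two, so CoRD selects two distinct line inputs. By (5), $\|y\|\le\sqrt{10}\,s\phi^{3/2}$ with probability at least $0.9$.

Eliminate the omitted state from the mean using (4), and drop the multiple of $y$. This gives nonnegative weights $w^\circ$ of total mass one, with hidden-state residual at most $\|y\|/3$. Least squares does at least as well, so

$$\varepsilon\le\frac{\|r\|\,\|y\|}{3A}\le s\phi^{3/2}\le\varepsilon_0 .$$

The least-squares fit differs from the fit of $w^\circ$ by a projection of that residual. Thus $\|w-w^\circ\|\le(8/\phi)\|y\|/3\le9s$, and $\|w\|_1\le3$. The omitted input has total coefficient $-1/3$ in $\widehat g-g$, so (6) gives the claim.

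**Case 2: $(\varepsilon_0/s)^{2/3}<(s^2d)^{-1/4}$.** Use each coordinate input once and each line input $d$ times. Then $T=7d/2$, and the budget is at least $d/2+2$. By (5), $\|y\|_1\le10$ with probability at least $0.9$.

The coordinate states are mutually orthogonal and longer than every line state, so CoRD selects all of them first. The remaining residuals are the restrictions of the line states to $I^c$, which span a plane. CoRD selects two distinct line inputs and exhausts the rank. Hence $\varepsilon=0$.

The unique exact weights come from eliminating the omitted state by (4) and expanding $y$ in the coordinate states. They satisfy

$$\|w\|_1\le1+\tfrac27\cdot\tfrac23\|y\|_1\le3 .$$

The omitted input has total coefficient $-2/7$. By (6), the line inputs contribute at least $c\sqrt\phi$ to the bias-gradient error. The coordinate inputs contribute at most $A\max_i|\beta_i|/\sqrt d=o(\sqrt\phi)$.

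In each case the total failure probability is at most $0.1+o(1)$. □

*Proof of Proposition 3.* Let the only nonzero entry of $\bar U_1$ be $(\bar U_1)_{11}=\sqrt d$. Let the first column and the bias of $\bar U_2$ both equal $\mathbf 1$, with all other entries zero. Use two copies of each input $x_\pm=\pm e_1/\sqrt d$.

With probability $1-o(1)$, neuron 1 of the first layer is active on $x_+$ and inactive on $x_-$, and $\|h^1_\pm\|\le1$. The noise bound above then applies conditionally to the second layer, whose preactivations are all at least $3/4$.

On $\mathcal G$ the network is $C$-Lipschitz in its input. Thus $\|h_+-h_-\|=O(d^{-1/2})$, while $\|h_\pm\|\ge3/4$. CoRD selects one position and gives it weight $1+O(d^{-1/2})$. It follows that $A=\Theta(1)$ and $\varepsilon=O(d^{-1/2})$.

The gradient with respect to the bias of that first-layer neuron is zero on $x_-$. On $x_+$ it equals $d^{-1}\sum_i(U_2)_{i1}=1+o(1)$. Its dense average is $1/2+o(1)$, and its reconstruction is either $0$ or $1+o(1)$. □

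**Proposition 9 (No common linear map).** *Let $L=1$, $M=4$, $4\mid d$ and $s=1/(16\sqrt{\log d})$, and let $W$ have rows $\mathbf 1,-\mathbf 1$. There are reference weights and $2d$ inputs such that, with probability $1-o(1)$ and for the teacher above, every linear map $\mathsf M$ satisfies $\max_t\|g_t-\mathsf Mc_t\|\ge1/6$.*

*Proof.* Split the neurons into four equal groups. For $b\in\{1,\dots,4\}$, let column $d/2+b$ of $\bar U_1$ equal $2$ on group $b$ and $-2$ elsewhere. Set all other columns to zero. Use the inputs $(e_j+e_{d/2+b})/2$ for $j\le d/2$ and $b\le4$.

Input $(j,b)$ activates exactly group $b$. Its gradient, restricted to the first $d/2$ columns, is $\mathbf 1_{\text{group }b}\,e_j^\top/(2\sqrt d)$. These $2d$ matrices are orthogonal, and each has norm $1/4$.

The vectors $\mathsf M(r\otimes h_t)$ lie in a subspace of dimension at most $d$, as do their restrictions. Therefore $\sum_t\|g_t-\mathsf Mc_t\|^2\ge(2d-d)/16$, and some term is at least $1/32$. □

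### A.6 Proof of the smooth transfer theorem

*Proof of Theorem 4.* Regard $\langle h_t,h_{t'}\rangle$ and $\langle J_t,J_{t'}\rangle$ as functions of $\xi$. By Cauchy–Schwarz, each has a gradient of $L^k$ norm at most $2sH\Lambda$. Apply (G4) and Markov's inequality. Except with probability $2T^2e^{-k}\le\delta$, all these entries lie within $\gamma=CsH\Lambda\sqrt k$ of their expectations.

For deterministic $(a_t)$, put $\Phi(\xi)=\sum_ta_t\otimes h_t$. Let $m_j$ be the squared $L^2$ norm of its Hermite component of degree $j$. Then

$$\mathbb E\|\nabla_\xi^n\Phi\|^2=\sum_jj(j-1)\cdots(j-n+1)\,m_j .$$

Every integer $j\ge0$ satisfies $j\le p+j(j-1)\cdots(j-p)/p!$. Minkowski's inequality gives $\mathbb E\|\nabla_\xi^{p+1}\Phi\|^2\le s^{2p+2}A^2B_p^2$. Consequently,

$$s^2\,\mathbb E\Big\|\sum_ta_t\otimes J_t\Big\|^2\le p\,\mathbb E\|\Phi\|^2+\frac{s^{2p+2}A^2B_p^2}{p!}.$$

This holds for every deterministic $(a_t)$. Applying (1) to both expectations gives, simultaneously for all $(a_t)$ and $p$,

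$$e_J^2\le\gamma+\frac{p(\varepsilon^2+\gamma)}{s^2}+\frac{s^{2p}B_p^2}{p!}.$$

Taking square roots and using $s\le1$ proves the general bound.

For the SiLU layer, the derivative of the activation $\sigma$ is bounded and analytic on the strip $|\operatorname{Im}z|\le1$. Cauchy's estimate gives $|\sigma^{(p+1)}|\le Cp!$ on the real line. Each coordinate of $h_t$ depends on its own row of weights, so $\Lambda\le C/\sqrt d$ and

$$\|\nabla^pJ_t\|^2=\frac1d\sum_i\sigma^{(p+1)}(z_{t,i})^2\,\|(x_t,1)\|^{2p+2}.$$

Thus $\|J_t\|\le C$ and $B_p\le C^pp!$ for $p\ge1$. Since $|\sigma(z)|\le|z|$ and $k\le d$, Gaussian moment bounds give $H\le C$.

The last term of the general bound is therefore at most $(Cs\sqrt p)^p$. For $p=\lceil\log d\rceil$ and $s\le c/\sqrt{\log d}$, it is at most $1/d$. The other two terms are $\widetilde O(\varepsilon/s)$ and $\widetilde O((s^2d)^{-1/4})$. □
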